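# Near-Optimal Memory Lower Bounds for Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the memory needed to learn a high-precision linear classifier in one pass over polynomially many random examples. Suppose examples and weight vectors have $d$ coordinates of $B$ bits each. A learner can store $O(d)$ examples in $O(d^2B)$ bits and solve a linear program. We show that every learner making $p$ passes over $N$ examples needs $\Omega\big(d^2B/(p\log^3N)\big)$ bits, provided $B$ is at least a constant times $pd\log^3N$. This holds for noiseless labels, for improper learners, and for advantage as small as $2^{-d}$ over random guessing.

In particular, when $B\ge d^2$, a one-pass learner with $d^{2-\delta}B$ bits needs $\exp(\Omega(d^{\delta/3}))$ examples, although an example and the target classifier each fit in $O(dB)$ bits. Tradeoffs of this strength are familiar for parities, which are hard for statistical queries. Halfspaces are easy for statistical queries, and our proof uses a different source of hardness.

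## 1 Introduction

There are two classical ways to fit a linear classifier. The Perceptron keeps a single vector, but needs exponentially many examples when the margin is exponentially small. Linear programming needs few examples, but keeps a whole matrix. We ask whether any algorithm has the advantages of both.

Let $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le2^B\}$ and
$$\mathcal H_{d,B}=\{x\mapsto\operatorname{sign}\langle w,x\rangle:w\in\mathcal X\}.$$
A distribution on $\mathcal X\times\{\pm1\}$ is *realizable* if some member of $\mathcal H_{d,B}$ has zero error on it. A learner reads $N$ independent examples in $p$ passes, in the same order each time, and keeps $S$ bits between examples. Its updates are arbitrary measurable functions. They may depend on the time and on a free read-only random string. The final state and the random string determine a hypothesis, which need not be a halfspace.

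The VC dimension is at most $d$, so storing $O(d)$ examples gives small constant error with $S=O(d^2B)$. With exponentially many examples, $S=O(dB)$ suffices, since the learner can test the candidates in turn.

Brown, Bun and Smith (2022) asked when storing a minimal training set is necessary for natural models. They proved that it is for agnostic learning of several sparse classes. Their bounds apply to one pass and decay as $1/N$. They contrasted this with parity learning, where the bound persists for exponentially long streams (Raz, 2018), and they left multiple passes open.

**Strong Bounds for Linear Classifiers.** For halfspaces, we prove a bound that decays only polylogarithmically in $N$, allows multiple passes, and holds in the realizable case.

**Theorem 1.** *There are constants $c_1,C_1>0$ such that the following holds for all large $d$. Let $d\le N\le2^{\sqrt d}$, $1\le p\le d$ and $B\ge C_1pd\log^3N$. If a learner has expected error at most $\frac12-2^{-d}$ on every realizable distribution, then*
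$$S\ \ge\ c_1\,\frac{d^2B}{p\log^3N}.$$

The theorem has three immediate consequences.

- For one pass, polynomial $N$ and $B\ge C_1d\log^3N$, the optimal memory is $d^2B$ up to a factor $O(\log^3d)$.
- For one pass, $B\ge d^2$ and fixed $\delta\in(0,1]$, memory $d^{2-\delta}B$ forces $N\ge\exp(\Omega(d^{\delta/3}))$.
- For polynomial $N$ and $B\ge d^2$, a learner with $O(dB)$ bits needs $\tilde\Omega(d)$ passes.

The same argument covers two other settings.

**Corollary 2.**

1. *There is a class of $2^{O(D)}$ affine halfspaces on $\{0,1\}^D$ for which one-pass learning from $\mathrm{poly}(D)$ examples requires $\tilde\Omega(D^{3/2})$ bits.*
2. *The bound of Theorem 1 holds for noiseless linear regression with a Gaussian design whose unknown covariance has condition number at most $2^B$. Here the goal is to estimate a vector in the unit ball to distance $2^{-B}$, with probability $2/3$.*

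**A Gaussian "Core" Problem.** All of these bounds come from the problem of deciding whether a Gaussian distribution lies in a hyperplane. Given a random vector $y$ and a secret matrix $K$, called a *key*, we *wrap* $y$ as
$$(z,\ Kz+\varepsilon y),$$
where $z$ is a fresh standard Gaussian and $\varepsilon$ is tiny. We start from a scalar that is either zero or Gaussian, and wrap it $\Theta(\log N)$ times with independent keys. The algorithm must decide which scalar is inside. A rank computation on $d$ samples does this. Theorem 12 shows that an algorithm with somewhat less memory has exponentially small advantage.

**Discussion.** Training can require about $d$ times the memory of the trained model, even for a linear model with clean labels and superpolynomially many examples. The hardness comes from the unknown geometry of the features.

The assumption on $B$ means that our instances have exponentially small margin. Some such assumption is necessary, since the Perceptron handles inverse-polynomial margins. We do not settle the tradeoff for margins between these regimes.

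**Techniques.** The transition probabilities of a segment of the stream are functions of the covariance matrix. We prove the following invariant. *Once the outer $j$ keys are fixed, a segment of length $2^j$ is close to a signed function of only $k\ll d$ samples of the vector inside those keys.* Joining two segments gives a function of $2k$ samples and squares its norm. We spend one more key to restore both parameters.

The first ingredient is a communication bound (Section 4). Alice holds $K$, and Bob holds $(Z,K^{\mathsf T}Z+Y)$. We show that a short protocol depends on $Y$ essentially only through low-rank Fourier frequencies and low-degree polynomials. We refine the protocol's rectangles into boxes on which the inputs are well spread. This is a continuous analogue of the density-restoring partitions of Göös, Pitassi and Watson (2017). Inside a box we use a Euclidean form of the inner-product extractor of Chor and Goldreich (1988).

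The second ingredient is a reconstruction formula (Section 5). It expresses such a function through its own values at covariances of smaller rank. Those values are probabilities, so the norm of the new representation does not depend on the norm of the old one. Each step of the formula changes only $k$ directions. This lets a key with about $d/\log N$ columns protect all the remaining coordinates, so the dimensions of the layers add up to at most $d$.

## 2 Related Work

**Bounds for Algebraic Classes.** Raz's theorem for parities was extended to extractor matrices by Garg, Raz and Tal (2018). Lyu, Tal, Wu and Yang (2023) handled constantly many passes, and *Parity Learning Beyond Constant Passes* (arXiv:2612.46031) handles more. These results concern classes that are hard for statistical queries. Halfspaces can be learned with $\mathrm{poly}(d,B)$ statistical queries (Blum, Frieze, Kannan and Vempala, 1998).

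**Bounds for Linear Models.** Dagan, Kur and Shamir (2019) proved $\Omega(d^2)$-bit bounds for linear prediction problems. Their results do not cover long streams of independent examples.

For isotropic regression to accuracy $\epsilon$, Sharan, Sidford and Valiant (2019) showed that subquadratic memory requires $\Omega(d\log\log(1/\epsilon))$ samples. OpenAI (2026) improved this to $\Omega(d\log(1/\epsilon))$. These sample bounds are polynomial in the length of an example. Sharan et al. conjectured a stronger tradeoff for ill-conditioned designs. Corollary 2 gives a superpolynomial tradeoff at exponential condition number. Their conjecture concerns polynomial condition numbers, which we do not address.

**Other Statistical Problems.** Following Brown, Bun and Smith (2022), tradeoffs were proved for planted structures (Garg, Hastings, Pabbaraju and Sharan, 2026) and for non-Gaussian component analysis (Pensia et al., arXiv:2612.42591). The latter has the form $\Omega(d^2/N^{2/m})$ for instances that match $2m-1$ Gaussian moments.

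**Oracle Models.** Blanchard (2024) and Yu and Blanchard (2026) proved superpolynomial memory–query tradeoffs for finding a point with a separation oracle. The latter result is the closest in form to ours: for $\epsilon\le e^{-d}$, memory $d^{1+\delta}\log(1/\epsilon)$ forces $\exp(\tilde\Omega(d^{(1-\delta)/8}))$ queries.

We take from this line of work the idea of stacking random subspaces so that their costs multiply. Their oracles reveal a deep layer only after a query passes the earlier layers. In our setting there are no queries, and every example contains every layer.

## 3 Task Definitions

Logarithms are base two. Throughout, $d$ is large, $d\le N\le2^{\sqrt d}$ and $1\le p\le d$. Set
$$L=2\lceil\log(N+1)\rceil,\qquad n=\Big\lfloor\frac d{4L}\Big\rfloor,\qquad k=2\Big\lfloor\frac n{800}\Big\rfloor,\qquad m=2k.$$
Thus $n\ge200m$ and $2n(L+1)+k\le d$. Let $\Lambda\ge2^d$ be a parameter, and put $\varepsilon=\Lambda^{-5}$ and $\sigma=d^{-4}$.

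For a matrix, $\|\cdot\|$ is the operator norm. For a signed measure, it is the total variation norm. An *isometry* is a matrix with orthonormal columns. **We write $X\lesssim Y$ when $X\le d^{O(nm)}Y$**, with an absolute constant in the exponent.

**Definition 3 (Wrapped Gaussians).** A *key* is a matrix with $2n$ columns and independent $\mathcal N(0,\sigma^2)$ entries. For a matrix $M$ with as many rows as $K$, let
$$K\ltimes M=\begin{pmatrix}I_{2n}&0\\K&\varepsilon M\end{pmatrix}.$$
For $s\in\{0,1\}$ and independent keys of the appropriate heights, let
$$M_s=K_1\ltimes(K_2\ltimes\cdots(K_{L+1}\ltimes s)).$$

By a Gaussian tail bound, each key has norm at most $1/d$ except with probability $2^{-d^3}$.

A compactly supported signed measure $\theta$ on $\mathbb R^{m\times m}$ *cancels low rank* if
$$\int q(Y)e^{i\langle\beta,Y\rangle}\,d\theta(Y)=0$$
for every polynomial $q$ of degree less than $k$ and every $\beta$ of rank at most $k/2$.

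**Definition 4 (Tasks).**

1. *(Task B, Core Problem.)* The algorithm makes $p$ passes over $N+1$ independent samples from $\mathcal N(0,M_sM_s^{\mathsf T})$ and outputs a bit. Its *advantage* is the absolute difference between its acceptance probabilities for $s=0$ and $s=1$, each averaged over the keys.

2. *(Task A, Two Parties.)* Let $K\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,\sigma^2)$ entries, conditioned on $\|K\|\le1/2$. Independently, let $Z$ be the first $n$ rows of a uniform $2n\times m$ isometry. Alice receives $K$. Bob receives $Z$ and $C=K^{\mathsf T}Z+Y$.

   They alternate messages of prescribed lengths. Each message is a randomized function of the speaker's input and the transcript so far. The transcript determines an output in $[-1,1]$, whose expectation we call $\varphi(Y)$. The *advantage* is the supremum of $|\int\varphi\,d\theta|$ over all $\theta$ that cancel low rank, have $\|\theta\|\le1$, and are supported on $\|Y\|\le\Lambda^{-3}$.

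In Task A, both $K$ and $Z$ have densities $\lesssim1$. For $Z$, see Fact 16.

## 4 A Lower Bound for the Two-Party Task

**Theorem 5.** *A protocol for Task A with $t\le3d$ messages of total length $b\le\frac{nm}{200}\log\Lambda$ has advantage at most $d^{O(tnm)}\Lambda^{-k}$.*

We first need a way to measure how spread out an input is. For a matrix $\gamma$ with $m$ rows, put
$$G_\gamma=(I+\gamma\gamma^{\mathsf T})^{1/2},\qquad\langle\gamma\rangle=\det G_\gamma.$$
For a finite measure $\mu$ on the unit ball of $\mathbb R^{n\times m}$, define
$$Q_\mu(\gamma)=(\mu\otimes\mu)\{\|(K-K')\gamma\|\le1\},\qquad\|\mu\|_\alpha=\sup_\gamma\ \langle\gamma\rangle^{\alpha n/2}Q_\mu(\gamma)^{1/2}.$$
These quantities can only decrease when $\mu$ is restricted. For $K,K'$ in the unit ball,
$$\|(K-K')\gamma\|\le1\quad\Longrightarrow\quad\|(K-K')G_\gamma\|\le3.\tag1$$

A *position* consists of finite measures $\mu$ on pairs $(K,A)$ and $\nu$ on pairs $(Z,C)$. Here $K,Z\in\mathbb R^{n\times m}$ and $A,C\in\mathbb R^{m\times m}$ all have norm at most one. The position's *residual* is
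$$W=A+C-K^{\mathsf T}Z.$$
The quantities $\|\mu\|_\alpha$ and $\|\nu\|_\alpha$ refer to the marginals of $K$ and $Z$. Transposing the residual exchanges the roles of the two measures.

The next three lemmas are proved in Appendix B. The first says that spread inputs give a smooth residual.

**Lemma 6 (Smoothness).** *Suppose $\alpha+\alpha'=1.1$ and $\|\mu\|_\alpha,\|\nu\|_{\alpha'}$ are finite. Under $\mu\otimes\nu$, the residual has a $C^k$ density $q$, and*
$$\int(1+\|\beta\|_F)^k|\hat q(\beta)|\,d\beta\lesssim\|\mu\|_\alpha\|\nu\|_{\alpha'}.$$

The second says that Alice's input stays spread when she reveals her contribution to the residual.

**Lemma 7 (Slicing).** *There is a function $J(Z)\in[0,\infty]$ with $\int J\,d\nu\lesssim\|\mu\|_{0.6}\|\nu\|_{0.5}$ and the following property. For every $Z$ and every Borel set $E$ of positive volume, the restriction $\mu'$ of $\mu$ to $\{A-K^{\mathsf T}Z\in E\}$ satisfies*
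$$\|\mu'\|_{0.5}\le\operatorname{vol}(E)\,J(Z).$$

The third restores spreadness by rescaling. A *box* with center $(Z_0,C_0)$ and invertible *shape* $T$, where $\|T\|\le1$, is the set on which the rescaled variables
$$Z'=(Z-Z_0)T^{-1},\qquad C'=(C-C_0)T^{-1}$$
both have norm at most one.

**Lemma 8 (Boxes).** *Suppose the $Z$-marginal of $\nu$ has bounded density. Then $\nu=\sum_j\nu_j$, where $\nu_j$ is supported in a box of shape $T_j$ and its rescaling $\nu_j'$ satisfies $\|\nu'_j\|_{0.6}\lesssim\|\nu_j\|$. Moreover,*
$$\sum_j\|\nu_j\|^{0.025}|\det T_j|^{0.65n}\le80\|\nu\|^{0.025}.$$

**Proof of Theorem 5.**

*Step 1: refining the protocol.* We build a tree with a position at each node. At the root, $\mu$ is the law of $K$ and $A=0$. The measure $\nu$ is the law of $Z$ times Lebesgue measure on $\{\|C\|\le1\}$.

Suppose Bob speaks at a node. We refine it in three stages.

1. Split $\nu$ according to the probabilities of his messages.
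2. Split each part by Lemma 8.
3. For a resulting box $(Z_j,C_j,T_j)$, split $\mu$ according to the entrywise rounding $X\in\frac1m\mathbb Z^{m\times m}$ of $(A+C_j-K^{\mathsf T}Z_j)T_j^{-1}$. Let $A'$ be the rounding remainder, so $\|A'\|\le1$.

Each resulting pair of nonzero measures is a child, with variables $(K,A')$ and $(Z',C')$. The residuals satisfy
$$W_{\rm parent}=(X+W_{\rm child})T_j.\tag2$$
The box centers have norm at most two, so $\|A+C_j-K^{\mathsf T}Z_j\|\le5$. By a volume bound, $X$ takes $\lesssim|\det T_j|^{-m}$ values. When Alice speaks, we use the transposed construction.

At a node $\tau$, iterating (2) gives
$$W_{\rm root}=W_\tau^*+R_\tau^{\mathsf T}W_\tau T_\tau.$$
Here $W_\tau^*$ is constant, and $R_\tau,T_\tau$ are the products of Alice's and Bob's shapes. Both have norm at most one. Put
$$\delta_\tau=|\det R_\tau\det T_\tau|,\qquad w_\tau=\|\mu_\tau\|\|\nu_\tau\|,\qquad Y_\tau=R_\tau^{-\mathsf T}(Y-W_\tau^*)T_\tau^{-1}.$$

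For $\|Y\|<1/2$, let $p_\tau(Y)$ be the probability of reaching $\tau$. Since $C$ has Lebesgue measure at the root, $p_\tau$ is a density of $W_{\rm root}=C-K^{\mathsf T}Z$ under $\mu_\tau\otimes\nu_\tau$. It is continuous, because $K^{\mathsf T}Z$ has a density for almost every $Z$ and translation is continuous in $L^1$. It therefore agrees pointwise with any continuous density supplied by Lemma 6.

*Step 2: leaves with small determinant.* Call a leaf *thin* if $\delta_\tau<\Lambda^{-k/2}$. We show that thin leaves are rarely reached.

Apply Lemma 8 and the count of roundings at each depth. Since $0.65n+m\le0.66n$, we get
$$\sum_{\text{leaves}}w_\tau^{0.025}\delta_\tau^{0.66n}\le d^{O(tnm)}2^b.$$
In the root's coordinates, $\mu_\tau$ has density $\lesssim1$. By (1), in these coordinates
$$Q_{\mu_\tau}(\gamma)\lesssim\min\{\|\mu_\tau\|^2,\ \|\mu_\tau\|\langle\gamma\rangle^{-n}\}.$$
Hence $\|\mu_\tau\|_{0.55}\lesssim\|\mu_\tau\|^{0.725}$, and likewise for $\nu_\tau$. Lemma 6 gives $p_\tau(Y)\lesssim w_\tau^{0.725}$.

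The volumes of the supports give $w_\tau\lesssim\delta_\tau^n$. So $p_\tau(Y)\lesssim w_\tau^{0.025}\delta_\tau^{0.7n}$, and
$$\sum_{\text{thin}}p_\tau(Y)\le d^{O(tnm)}2^b\Lambda^{-0.01nm}\le d^{O(tnm)}\Lambda^{-k}.\tag3$$

*Step 3: a potential.* Return to each node's own coordinates. If Bob is next to speak, define
$$\operatorname{val}(\tau)=\delta_\tau^{-m}\|\mu_\tau\|_{0.6}\|\nu_\tau\|_{0.5}.$$
If Alice is next, exchange the two exponents. At a leaf, the next speaker is the party who did not speak last. By (1), the root has value $\lesssim1$.

Fix $Y$. Call a node at depth $i$ *near* if $\|Y_\tau\|\le4+6(t-i)$. Residuals have norm at most three, so (2) gives $\|Y_{\rm parent}\|\le\|Y_{\rm child}\|+6$. Thus the parent of a near node is near.

Suppose Bob speaks at $\tau$, and consider one piece $\nu_j$. Only $\lesssim1$ of its children are near, since nearness confines $X$ to a ball of radius $O(d)$.

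Fix one of these children. For any $(Z,C)$ in the piece, (2) confines $A-K^{\mathsf T}Z$ on Alice's part of the child to a set of volume $\lesssim|\det T_j|^m$. Lemma 7 therefore gives
$$\|\mu_{\rm child}\|_{0.5}\lesssim|\det T_j|^mJ(Z).$$
Average this over $\nu_j$ and use $\|\nu_j'\|_{0.6}\lesssim\|\nu_j\|$. The determinants cancel, leaving
$$\operatorname{val}(\text{child})\lesssim\delta_\tau^{-m}\int J\,d\nu_j.$$
This bound holds for every child, near or not, so all values are finite. Summing over the pieces and messages, the near children of $\tau$ have total value $\lesssim\operatorname{val}(\tau)$. By induction,
$$\sum_{\text{near leaves}}\operatorname{val}(\tau)\le d^{O(tnm)}.\tag4$$

*Step 4: cancellation.* Let $\tau$ be a leaf that is not thin. Then $p_\tau(Y)=\delta_\tau^{-m}q_\tau(Y_\tau)$, where $q_\tau$ is the density of $W_\tau$.

Let $P$ and $P'$ project onto the right singular vectors of $R_\tau$ and $T_\tau$, respectively, with singular values below $1/\Lambda$. Their ranks sum to at most $k/2$. Write
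$$Y_1=(I-P)Y(I-P'),\qquad Y_0=Y-Y_1.$$
Let $\pi_\tau(Y)$ be the degree-$(k-1)$ Taylor polynomial of $p_\tau$ about $Y_0$, evaluated at $Y$.

By Fourier inversion, $\pi_\tau$ is an absolutely convergent integral of terms $q(Y)e^{i\langle\beta,Y_0\rangle}$ with $\deg q<k$. As a function of $Y$, such a term has frequency $\beta-(I-P)\beta(I-P')$, which has rank at most $k/2$. Hence $\int\pi_\tau\,d\theta=0$.

On the support of $\theta$, we have $\|R_\tau^{-\mathsf T}Y_1T_\tau^{-1}\|\le1/\Lambda$. Lemma 6 and Taylor's theorem give
$$|p_\tau(Y)-\pi_\tau(Y)|\lesssim\Lambda^{-k}\operatorname{val}(\tau).$$
The density $q_\tau$ is supported in the ball of radius three, so both $p_\tau(Y)$ and $\pi_\tau(Y)$ vanish unless $\tau$ is near. Finally,
$$\Big|\int\varphi\,d\theta\Big|\le\int\Big(\sum_{\text{thin}}p_\tau+\sum_{\text{not thin}}|p_\tau-\pi_\tau|\Big)\,d|\theta|,$$
and (3) and (4) finish the proof. ∎

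## 5 From Two Parties to Segments of the Stream

The next lemma supplies the measures to which we apply Theorem 5. It is proved in Appendix C.

**Lemma 9 (Removing One Direction).** *There are an absolute constant $C_0\ge2$ and signed measures $\rho,\kappa$ on the $k\times k$ matrices $0\preceq\Sigma\preceq(1+1/d)I$ with the following properties.*

1. *We have $\|\rho\|\le3$ and $\|\kappa\|\le2^{C_0kL}$, and $\kappa$ is supported on singular matrices.*
2. *We have $\big\|\mathcal N(0,I)^{\otimes2^L}-\int\mathcal N(0,\Sigma)^{\otimes2^L}d\rho(\Sigma)\big\|\le2^{-d^3}$.*
3. *Let $\omega$ be the image of $(\rho-\kappa)\otimes\mathrm{Haar}$ under $(\Sigma,O)\mapsto\Sigma^{1/2}O$, where $O$ is orthogonal. For all $U_1\in\mathbb R^{m\times k}$ and $U_2\in\mathbb R^{k\times m}$, the image of $\omega$ under $R\mapsto U_1RU_2$ cancels low rank.*

Set $H=2^{C_0kdL}$ and $\zeta=H^{-8L}$. For large $d$ we have $2^{-d^3}\le\zeta$. From now on, assume
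$$\log\Lambda\ge C_2d(p+L^2),\qquad pS\le c_2n^2\log\Lambda,\tag5$$
where $C_2$ is a large absolute constant and $c_2$ is a small one. Then $\Lambda^{-k}\le\zeta$. Since $n\log d\le d$, Theorem 5 also bounds by $\zeta$ the advantage of any protocol with $2p+1$ messages and $2pS+2$ bits.

**Tables.** An interval of the stream receives one state in each pass and returns one. Let $\mathcal S$ be a set of at most $2^S$ states. A *table* is a real matrix indexed by $\mathcal S^p\times\mathcal S^p$. Its norm is
$$\|F\|_*=\max_{u(\cdot)}\sum_{v\in\mathcal S^p}|F(u(v),v)|,$$
where the maximum is over *strategies*, meaning maps for which $u_i$ depends only on $v_1,\dots,v_{i-1}$.

A stochastic table is *causal* if, for every $i$, the law of $v_{\le i}$ depends only on $u_{\le i}$. Causal tables have norm one, and the norm is submultiplicative (Fact 15). Scalars are tables over a one-element state set.

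**Segments.** We work with $k$ innermost coordinates in place of one, for use in Section 6. Put $e_j=2n(L+1-j)+k$, so that $K_j$ now has $e_j$ rows.

A *segment* is a table-valued function $F(M)=\mathbb E\,g(M\Gamma)$ of matrices $M$ with $e_0$ rows. Here $\Gamma$ is standard Gaussian with at most $2^L$ columns, one per sample, and $\|g\|_*\le1$ pointwise. A segment depends only on $MM^{\mathsf T}$. For $M$ with $e_j$ rows, write
$$F^{(j)}(M)=F(K_1\ltimes\cdots(K_j\ltimes M)).$$

**Definition 10.** A segment has *error $\eta$ at depth $j$* if there is a table-valued function $f$, which may depend on $K_1,\dots,K_j$, such that $\|f\|_*\le H$ pointwise and
$$\mathbb E_{K_1,\dots,K_j}\big\|F^{(j)}(M)-\mathbb E_Vf(MV)\big\|_*\le\eta$$
for every fixed square $M$ with $\|M\|\le2$. Here $V$ is a uniform $e_j\times k$ isometry.

A one-sample segment has error zero at depth zero, because a standard Gaussian vector is a uniform direction times an independent length.

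**Lemma 11 (Doubling).** *Suppose $F_1,F_2$ have error $\eta$ at depth $j<L$ and together use at most $2^L$ samples. Then the segment $F=F_1F_2$ has error $H^5(\eta+\zeta)$ at depth $j+1$.*

**Proof.**

*Step 1: multiplying the representations.* Let $V_1,V_2$ be independent uniform $e_j\times k$ isometries. The law of $[V_1,V_2]$ is invariant under left rotations. It is therefore the law of $VT_0$, where $V$ is a uniform $e_j\times m$ isometry independent of the square matrix $T_0$.

Averaging over $T_0$, the product of the two representations takes the form
$$\tilde F(M)=\mathbb E_Vf(MV),\qquad\|f\|_*\le H^2.$$
For $\|M\|\le2$, its expected distance from $F^{(j)}(M)$ is at most $(1+H)\eta$.

*Step 2: applying the two-party bound.* Fix a matrix $[M_a,M_b]$ of norm at most four, with $e_{j+1}$ rows and at most $e_{j+1}$ columns. Here $M_a$ consists of the first $k$ columns. Let
$$M_R=K_{j+1}\ltimes[M_aR,M_b,0],$$
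where the zero columns make the matrix square. We claim that
$$\mathbb E\Big\|\int\tilde F(M_R)\,d\omega(R)\Big\|_*\le3\zeta H^2\|\omega\|.\tag6$$

Fix $K_1,\dots,K_j$. By Fact 16, we can write $V=\binom{Z^\circ}{\Xi}T$, where $Z^\circ$ is a uniform $2n\times m$ isometry independent of $(\Xi,T)$. Let $Z$ be the first $n$ rows of $Z^\circ$, and let $\Xi_a$ be the first $k$ rows of $\Xi$.

Choose an $e_{j+1}\times m$ isometry $\Pi$ whose range contains that of $M_a$. Decompose
$$K_{j+1}=[\Pi K^{\mathsf T},0]+K_{\rm rest},$$
where $K^{\mathsf T}$ is $\Pi^{\mathsf T}$ times the first $n$ columns of $K_{j+1}$. Then $K$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $K_{\rm rest}$.

By convexity, we may condition on $(\Xi,T,K_{\rm rest})$. The events $\|\Xi\|>\Lambda$ and $\|K\|>1/2$ contribute at most $2\zeta H^2\|\omega\|$ to (6), so we exclude them.

The matrix $M_RV$ now depends only on $Z^\circ$ and $K^{\mathsf T}Z+Y$, where
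$$Y=\varepsilon\Pi^{\mathsf T}M_aR\,\Xi_a,\qquad\|Y\|\le8\varepsilon\Lambda\le\Lambda^{-3}.$$
Average $f(M_RV)$ over the other rows of $Z^\circ$, given $Z$. The result has the form $g(Z,K^{\mathsf T}Z+Y)$ with $\|g\|_*\le H^2$. The image $\theta$ of $\omega$ under $R\mapsto Y$ cancels low rank, by Lemma 9. It remains to bound the expected norm of
$$U(K)=\int\mathbb E_Z\,g(Z,K^{\mathsf T}Z+Y)\,d\theta(Y).$$

Consider the following protocol. Alice chooses a strategy attaining $\|U(K)\|_*$. Using Fact 15, Bob chooses a causal table $\Phi$ with $|g(Z,C)|\le H^2\Phi$ entrywise. They exchange $u_1,v_1,\dots,u_p,v_p$, with Alice following her strategy and Bob following $\Phi$. Bob appends a random sign with mean
$$\frac{g(Z,C)(u,v)}{H^2\Phi(u,v)}.$$
Alice sends the sign of $U(K)(u,v)$, and the output is the product of the two signs.

For this protocol, $\int\varphi\,d\theta=H^{-2}\,\mathbb E\|U(K)\|_*$. Theorem 5 bounds this by $\zeta\|\omega\|$, which proves (6).

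*Step 3: removing one column.* Except with probability $\zeta$, we have $\|M_R\|\le2$ for all $R$ in the support of $\omega$. By Step 1, replacing $\tilde F$ with $F^{(j)}$ in (6) costs $O(H^2\|\omega\|)(\eta+\zeta)$.

The factor $O$ in the definition of $\omega$ does not affect $F^{(j)}(M_R)$. By Lemma 9(2), the contribution of $\rho$ is within $\zeta$ of the value at $\Sigma=I$. Since $\|\omega\|\le H$, we obtain
$$\mathbb E\Big\|F^{(j+1)}([M_a,M_b])-\int F^{(j+1)}([M_a\Sigma^{1/2},M_b])\,d\kappa(\Sigma)\Big\|_*\le O(H^3)(\eta+\zeta).\tag7$$
Each $\Sigma$ in this integral is singular. We may therefore replace $\Sigma^{1/2}$ by a measurably chosen $k\times(k-1)$ factor of $\Sigma$, which removes one column.

*Step 4: iterating.* Let $M$ be square with $\|M\|\le2$. Replace it by $MO$, with $O$ uniform orthogonal, which leaves $F^{(j+1)}$ unchanged. Apply (7) repeatedly until $k$ columns remain. There are at most $d$ steps, and all matrices encountered have norm at most $2(1+1/d)^{d/2}\le4$.

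The steps compose to a signed measure $\bar\kappa$ on $e_{j+1}\times k$ matrices. It does not depend on $M$ or $O$, and $\|\bar\kappa\|\le H$. The error of each step is also multiplied by at most $H$. So the expected distance between $F^{(j+1)}(M)$ and
$$\mathbb E_O\int F^{(j+1)}(MOR)\,d\bar\kappa(R)$$
is at most $O(dH^4)(\eta+\zeta)\le H^5(\eta+\zeta)$.

For fixed $R$, the matrix $OR$ has the law of $V(R^{\mathsf T}R)^{1/2}$, with $V$ a uniform $e_{j+1}\times k$ isometry. The required function is therefore
$$f(X)=\int F^{(j+1)}\big(X(R^{\mathsf T}R)^{1/2}\big)\,d\bar\kappa(R).$$
It has norm at most $H$, because $\|F^{(j+1)}\|_*\le1$ at every matrix. ∎

## 6 A Lower Bound for the Core Problem

**Theorem 12.** *Under (5), every $p$-pass algorithm for Task B with $S$ bits of memory has advantage at most $2^{-2d}$.*

Our representations have norm $H$, which is too large to rule out a single test directly. We therefore multiply $k$ copies of the test.

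**Proof.** By averaging, assume the algorithm is deterministic. Let $a$ be its advantage. For $s\in\{0,1\}^k$, put
$$M_s=K_1\ltimes\cdots(K_{L+1}\ltimes\operatorname{diag}(s)).$$
Let $\phi_i(M)$ be the algorithm's acceptance probability on samples from $\mathcal N(0,MM^{\mathsf T})$ when, among the last $k$ coordinates, it is shown only the $i$th.

At $M_s$, this probability depends only on $s_i$, on the key rows that belong to the first $e_0-k$ coordinates, and on the key rows that belong to the retained coordinate. Given the shared rows, the remaining rows are independent and identically distributed across $i$. Let $\Delta$ be the signed advantage conditioned on the shared rows, and let $F=\prod_i\phi_i$. Since $k$ is even,
$$\sum_s(-1)^{|s|}\,\mathbb E\,F(M_s)=\mathbb E\,\Delta^k\ge a^k.\tag8$$

Each position in the stream defines a one-sample segment, whose table records the updates at that position in all $p$ passes. The table of the whole stream is the product of these segments. Pad it with identity tables to $2^{L/2}$ factors, and apply Lemma 11 along a binary tree of depth $L/2$.

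We obtain $\phi_i$ by summing the entries for which $u_1$ is the initial state, each $u_{r+1}=v_r$, and $v_p$ accepts. This is a linear map of norm at most one, so it preserves the error bound.

Next, pad the product of the scalars $\phi_i$ with ones to $2^{L/2}$ factors. Apply Lemma 11 for another $L/2$ levels. At each level, $\eta+\zeta$ grows by a factor of at most $H^6$. So $F$ has error at most $H^{6L}\zeta=H^{-2L}$ at depth $L$. Let $f$ be the representing function.

Write $K=K_{L+1}$. By Fact 16,
$$(K\ltimes\operatorname{diag}(s))V=\binom{Z^\circ}{KZ^\circ+\varepsilon\operatorname{diag}(s)\Xi}T.$$
Given $V$, the entries of $KZ^\circ$ are independent $\mathcal N(0,\sigma^2)$ variables. The alternating sum over $s$ of the laws of the lower block is thus a tensor product of $k$ differences of Gaussians, one for each row. When $\|\Xi\|\le\Lambda$, each difference has norm at most $\varepsilon\Lambda/\sigma\le1/\Lambda$.

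The events $\|\Xi\|>\Lambda$ and $\|K\|>1/d$ each have probability at most $\zeta$. With (8), this gives
$$a^k\le H\Lambda^{-k}+2^k\big(H^{-2L}+O(H\zeta)\big)\le H^{-1}.$$
Hence $a\le2^{-C_0dL}\le2^{-2d}$. ∎

Appendix D derives Theorem 1 and Corollary 2.

## References

- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- G. Brown, M. Bun and A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.
- S. Caracciolo, A. Sokal and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Advances in Applied Mathematics*, 2013. arXiv:1105.6270.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.
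- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- M. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
- S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- X. Lyu, A. Tal, H. Wu and J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS, 2023.
- OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
- *Parity Learning Beyond Constant Passes*. arXiv:2612.46031.
- A. Pensia, D. Gupta, K. Verchand, V. Sharan and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
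- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *Journal of the ACM*, 2018.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

## Appendix A. Preliminaries

**Fact 13.** *We have $\|\beta\|_F\le\langle\beta\rangle$. For $a\ge3m$,*
$$\int_{\mathbb R^{m\times m}}\langle\beta\rangle^{-a}d\beta\lesssim1,\qquad\sum_{\gamma\in\mathbb Z^{m\times m}}\langle\gamma\rangle^{-a}\lesssim1.$$

*Proof.* The first claim follows by expanding in singular values. For a column $x$,
$$\langle[\beta,x]\rangle^2=\langle\beta\rangle^2(1+\|G_\beta^{-1}x\|^2).$$
Integrating out a column therefore lowers the exponent by one. It contributes a factor of at most $\int_{\mathbb R^m}(1+\|x\|^2)^{-m}dx\le\pi^m$.

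The sum is bounded by comparison with the integral. Indeed, $\|\gamma-\beta\|\le m$ implies $G_\beta^2\preceq(2+2m^2)G_\gamma^2$. ∎

**Fact 14.** *For every seminorm $|\cdot|$ on $\mathbb R^{n\times m}$, there is a partition into cells $U_i$ of diameter at most one such that, for every finite measure $\mu$ and $r\ge1$,*
$$\sum_i\mu(U_i)^2\le(\mu\otimes\mu)\{|K-K'|\le r\}\le(9r)^{nm}\sum_i\mu(U_i)^2.$$

*Proof.* Take a maximal $1/2$-separated set, and assign each point to a center within distance $1/2$. By a volume bound, each cell is within distance $r$ of at most $(4r+5)^{nm}$ cells. Now use $xy\le(x^2+y^2)/2$. ∎

In particular, raising the threshold in $Q_\mu(\gamma)$ from $1$ to $d^{O(1)}$ costs a factor $\lesssim1$. Summing over integer $r$ also gives
$$\iint e^{-\|(K-K')\gamma\|_F^2/8}\,d\mu\,d\mu\lesssim Q_\mu(\gamma).\tag9$$

**Fact 15.** *A table satisfies $\|F\|_*\le h$ if and only if $|F|\le h\Phi$ entrywise for some causal table $\Phi$. The norm is submultiplicative.*

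*Proof.* Running a strategy against a causal table gives a probability distribution on $v$. This proves one direction. For the other, put $V_p=|F|$ and
$$V_{i-1}(u_{<i},v_{<i})=\max_{u_i}\sum_{v_i}V_i(u_{\le i},v_{\le i}).$$
Then $V_0=\|F\|_*$. Let $\Phi$ draw $v_i$ with probability proportional to $V_i$, or arbitrarily if all these weights vanish. Telescoping gives $V_0\Phi\ge V_p$. Submultiplicativity follows because a product of causal tables is causal. ∎

**Fact 16.** *Let $V$ be a uniform $e\times\ell$ isometry, with $2n<e\le d$ and $\ell\in\{k,m\}$. Then $V=\binom{Z^\circ}\Xi T$, where $Z^\circ$ is a uniform $2n\times\ell$ isometry independent of $(\Xi,T)$. Moreover, $\Pr[\|\Xi\|>\Lambda]\le\Lambda^{-k}$, and the first $n$ rows of $Z^\circ$ have density $\lesssim1$.*

*Proof.* Take the polar decomposition $Z^\circ T$ of the first $2n$ rows of $V$. Independence follows from invariance under rotations of those rows.

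Generate $V$ by orthonormalizing a standard Gaussian matrix with row blocks $\Gamma_1,\Gamma_2$. Then $\|\Xi\|\le\|\Gamma_2\|/\sigma_{\min}(\Gamma_1)$. We have $\Pr[\|\Gamma_2\|>\sqrt\Lambda]\le e^{-\Lambda/4}$. If $\sigma_{\min}(\Gamma_1)<\Lambda^{-1/2}$, some column of $\Gamma_1$ lies within $\sqrt{\ell/\Lambda}$ of the span of the others. This has probability at most $\ell(\ell/\Lambda)^{n/2}$. The two bounds sum to at most $\Lambda^{-k}$.

The first $n$ rows $Z$ of $Z^\circ$ have density proportional to $\det(I-Z^{\mathsf T}Z)^{(n-\ell-1)/2}$ on $\|Z\|<1$ (Eaton, 1989, Chapter 7). This expression is at most one, and is at least $1/2$ on $\|Z\|_F\le1/n$. So the normalizing constant is $\lesssim1$. ∎

## Appendix B. Proofs for Section 4

Lemmas 6 and 7 both follow from one Fourier estimate.

**Lemma 17.** *Let $\mu_i$ and $\nu$ be finite measures on the unit ball of $\mathbb R^{n\times m}$. Let $\lambda_i$ be complex measures with $|\lambda_i|\le\mu_i$. For $\beta\in\mathbb R^{m\times m}$,*
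$$\int\Big(\sum_i\Big|\int e^{\mathrm i\langle K\beta,Z\rangle}d\lambda_i(K)\Big|^2\Big)^{1/2}d\nu(Z)\lesssim\langle\beta\rangle^{n/2}\Big(\sum_iQ_{\mu_i}(\beta)\Big)^{1/2}Q_\nu(\beta^{\mathsf T})^{1/2}.$$

*Proof.* Let $G=G_{\beta^{\mathsf T}}$, and let $\Gamma$ be a standard Gaussian $n\times m$ matrix. Define
$$\psi_i(X)=\int e^{\mathrm i\langle K\beta,X\rangle}\,e^{\|K\beta G^{-1}\|_F^2/2}\,d\lambda_i(K).$$
The added weight is at most $e^{m/2}$. The inner integral in the lemma equals $\mathbb E\,\psi_i(Z+\Gamma G^{-1})$.

Let $h$ be the density of the convolution of $\nu$ with the law of $\Gamma G^{-1}$. By the triangle inequality and Cauchy–Schwarz, the square of the left side is at most
$$\int\sum_i|\psi_i(X)|^2e^{-\|X\|_F^2/4}dX\ \cdot\int h(X)^2e^{\|X\|_F^2/4}dX.$$
Expanding the squares and using (9), the first factor is
$$\lesssim\sum_i\iint e^{-\|(K-K')\beta\|_F^2}d\mu_i\,d\mu_i\lesssim\sum_iQ_{\mu_i}(\beta).$$
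For the second factor, the bound $\|X\|_F^2\le2\|(X-Z)G\|_F^2+2m$ gives
$$h(X)e^{\|X\|_F^2/8}\lesssim\langle\beta\rangle^n\int e^{-\|(X-Z)G\|_F^2/4}d\nu(Z).$$
Squaring and integrating, the second factor is
$$\lesssim\langle\beta\rangle^n\iint e^{-\|(Z-Z')G\|_F^2/8}d\nu\,d\nu\lesssim\langle\beta\rangle^nQ_\nu(\beta^{\mathsf T}).\qquad∎$$

**Proof of Lemma 6.** Apply Lemma 17 with a single measure, absorbing the phase contributed by $A$ into it. The phase contributed by $C$ disappears on taking absolute values. We obtain
$$|\hat q(\beta)|\lesssim\langle\beta\rangle^{-0.05n}\|\mu\|_\alpha\|\nu\|_{\alpha'}.$$
Since $0.05n\ge10m$, Fact 13 and Fourier inversion complete the proof. ∎

**Proof of Lemma 7.** Fix $\gamma$ and put $G=G_\gamma$. Let $U_i$ be the cells of Fact 14 for the norm $\|KG\|$. Define
$$\psi_i(\beta,Z)=\int_{K\in U_i}e^{\mathrm i\langle\beta,K^{\mathsf T}Z-A\rangle}d\mu,\qquad J_\gamma(Z)=\int\Big(\sum_i|\psi_i(\beta,Z)|^2\Big)^{1/2}d\beta.$$
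Fourier inversion gives $\mu'(U_i)\le\operatorname{vol}(E)\int|\psi_i(\beta,Z)|\,d\beta$. By (1), Fact 14 and Minkowski's inequality,
$$Q_{\mu'}(\gamma)^{1/2}\lesssim\operatorname{vol}(E)J_\gamma(Z).\tag{10}$$

We now bound $\int J_\gamma\,d\nu$. On each cell, write $K=K_i+\tilde KG^{-1}$ with $K_i$ fixed and $\|\tilde K\|\le1$. Let $\mu_i$ be the resulting measure of $\tilde K$, and put $\beta'=G^{-1}\beta$. The fixed matrix $K_i$ does not affect $|\psi_i|$.

Two points in one cell satisfy $\|(K-K')\gamma\|\le1$. Since $\langle[\gamma,\beta]\rangle=\langle\gamma\rangle\langle\beta'\rangle$, Fact 14 gives
$$\sum_iQ_{\mu_i}(\beta')\lesssim Q_\mu([\gamma,\beta])\le\|\mu\|_{0.6}^2\big(\langle\gamma\rangle\langle\beta'\rangle\big)^{-0.6n}.$$
Apply Lemma 17 at frequency $\beta'$, and integrate using $d\beta=\langle\gamma\rangle^md\beta'$. This gives
$$\int J_\gamma\,d\nu\lesssim\|\mu\|_{0.6}\|\nu\|_{0.5}\,\langle\gamma\rangle^{m-0.3n}\int\langle\beta'\rangle^{-0.05n}d\beta'.\tag{11}$$

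In the definition of $\|\mu'\|_{0.5}$, we may take $\gamma$ square, since only $\gamma\gamma^{\mathsf T}$ matters. We may then round $\gamma$ to an integer matrix. This costs a factor $\lesssim1$, by Fact 14 and the comparison in the proof of Fact 13. So, by (10), a suitable $d^{O(nm)}$ multiple of
$$\sum_{\gamma\in\mathbb Z^{m\times m}}\langle\gamma\rangle^{n/4}J_\gamma(Z)$$
serves as $J(Z)$. Its integral is bounded by (11) and Fact 13. ∎

**Proof of Lemma 8.** We remove pieces greedily. Let $r_j$ be the mass remaining before step $j$. The *score* of a box of shape $T$ is its remaining mass divided by $|\det T|^{0.65n}$.

By the density assumption, every box has mass at most $c_\nu|\det T|^n$ for some finite $c_\nu$. So the supremum of the scores is finite. The unit box shows that it is at least $r_j$. Choose a box with at least half the supremum score, and let $\nu_j$ be the remaining measure in it. Then
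$$\tfrac12r_j|\det T_j|^{0.65n}\le\|\nu_j\|\le c_\nu|\det T_j|^n.\tag{12}$$
If the $r_j$ stayed bounded away from zero, so would the determinants and the masses $\|\nu_j\|$. This is impossible, so the pieces exhaust $\nu$.

Put $s=0.025$. By (12) and $|\det T_j|\le1$,
$$\sum_j\|\nu_j\|^s|\det T_j|^{0.65n}\le2\sum_j\|\nu_j\|r_j^{s-1}\le2\int_0^{\|\nu\|}x^{s-1}dx=80\|\nu\|^s.$$

Finally, work in the rescaled coordinates of $\nu_j$, and fix $Z_1$ in the unit ball. By (1) and a volume bound, the part of the unit box where $\|(Z-Z_1)\gamma\|\le1$ is covered by $\lesssim\langle\gamma\rangle^m$ boxes of shape $G_\gamma^{-1}$. The factor $\langle\gamma\rangle^m$ comes from covering the range of $C$.

In the unscaled coordinates, these boxes have shape $G_\gamma^{-1}T_j$. By the greedy choice, each has $\nu_j$-mass at most $2\|\nu_j\|\langle\gamma\rangle^{-0.65n}$. Therefore
$$Q_{\nu'_j}(\gamma)\lesssim\|\nu_j\|^2\langle\gamma\rangle^{m-0.65n}\le\|\nu_j\|^2\langle\gamma\rangle^{-0.6n}.\qquad∎$$

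## Appendix C. Proofs for Section 5

For a symmetric matrix $\Sigma$, let $\partial$ be the matrix of operators with entries $\frac12(1+\delta_{ij})\,\partial/\partial\Sigma_{ij}$. We use the symmetric Cayley identity, which goes back to Gårding, in the form given by Caracciolo, Sokal and Sportiello (2013, Theorem 2.2). For index sets with $|I|=|J|=r\ge1$,
$$\det(\partial_{IJ})(\det\Sigma)^s=\pm\,s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{r-1}2\big)(\det\Sigma)^{s-1}\det\Sigma_{I^cJ^c}.\tag{13}$$

**Proof of Lemma 9.**

*Step 1: the measure $\rho$.* We first construct a $C^2$ function $\chi$, supported on $[-1,1]$, with the following properties:

- $\int\chi q=q(0)$ for every polynomial $q$ of degree at most $d^3$;
- $\|\chi\|_1\le1+k^{-2}$;
- $\|\chi'\|_1$ and $\|\chi''\|_1$ are at most $d^{O(1)}$.

Let $w$ be the probability density proportional to $(1-x^2)_+^3$, and let $P_j$ be its orthonormal polynomials. By Markov's polynomial inequality, for $j\le d^3$ these polynomials and their first two derivatives are bounded by $d^{O(1)}$ on $[-1,1]$. Put $w_a(x)=w(x/a)/a$ and
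$$\chi=w_a+w\sum_{j\le d^3}\Big(P_j(0)-\int P_jw_a\Big)P_j.$$
The first property holds by orthonormality. The coefficients are at most $ad^{O(1)}$, so a sufficiently small inverse polynomial $a$ gives the other two.

Let $h=2^{-L}d^{-3}$. Define $\rho$ by the signed density $\prod_{i\le j}h^{-1}\chi(E_{ij}/h)$ at $\Sigma=I+E$. Then $\|\rho\|\le3$, and $\|E\|\le1/d$ on its support. Every minor of $\partial$ differentiates each variable at most twice. Since $d\le2^L$, applying any such minor to $\rho$ gives a function of $L^1$ norm $2^{O(kL)}$.

For $E$ in the support, the density of $\mathcal N(0,I+zE)^{\otimes2^L}$ extends analytically to complex $|z|\le4$. In the eigenbasis of $E$, it is a product of $k2^L$ factors, each of $L^1$ norm $1+O(kh)$. Its $L^1$ norm is therefore at most two.

By Cauchy's estimate, its $j$th Taylor coefficient in $z$ has norm at most $2\cdot4^{-j}$. This coefficient is homogeneous of degree $j$ in $E$, so it integrates to zero against $\rho$ for $1\le j\le d^3$. Summing the remaining terms proves part 2.

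*Step 2: the measure $\kappa$.* Define
$$\Psi(\Sigma)=\pi^{-k}\int_{\mathbb R^{k\times2}}\rho(\Sigma+XX^{\mathsf T})\,dX.$$
Then $\det(-\partial)\Psi=\rho$. To see this, integrate both sides against $e^{\operatorname{tr}\Theta\Sigma}$ for $\Theta\succ0$. The differential operator contributes $\det\Theta$, and the Gaussian integral over $X$ contributes $1/\det\Theta$. Uniqueness of the Laplace transform gives the identity.

On the positive definite cone, $\Psi$ is supported in $\Sigma\preceq(1+1/d)I$. Let $q$ be a polynomial, and first take $\operatorname{Re}s>k$. Integration by parts has no boundary terms. The Laplace expansion of the determinant and (13) give
$$\int_{\Sigma\succ0}\Psi\,(\det\Sigma)^s\det(\partial)q\ d\Sigma=\int q\,(\det\Sigma)^s\,d\rho-\int q\,d\kappa_s.\tag{14}$$
Here $\kappa_s$ has the following density on the cone:
$$s(\det\Sigma)^{s-1}\sum_{r\ge1}\ \sum_{|I|=|J|=r}\pm\big(s+\tfrac12\big)\cdots\big(s+\tfrac{r-1}2\big)\det\Sigma_{I^cJ^c}\cdot\det(\partial_{I^cJ^c})\Psi.$$
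The function $(\det\Sigma)^{s-1}$ is integrable on bounded parts of the cone when $\operatorname{Re}s>0$. So (14) extends to that range by analyticity.

We next bound $\|\kappa_s\|$ uniformly for $0<s\le1$. Fix $\Sigma_0$ in the support of $\rho$. Substituting $X\mapsto\Sigma_0^{1/2}X$ and integrating the two columns in turn gives
$$s\pi^{-k}\int_{XX^{\mathsf T}\prec\Sigma_0}\det(\Sigma_0-XX^{\mathsf T})^{s-1}dX=(\det\Sigma_0)^s\,\frac{s\,\Gamma(s)\,\Gamma(s+\frac12)}{\Gamma(s+\frac k2)\,\Gamma(s+\frac{k+1}2)}=O(1).$$
The density of $\kappa_s$ has at most $4^k$ terms, with coefficients $O(k!)$. Together with the derivative bounds for $\rho$, this yields $\|\kappa_s\|\le2^{O(kL)}$.

Let $\kappa$ be a weak limit of $\kappa_s$ along a sequence $s\to0$. The densities tend to zero uniformly on compact subsets of the open cone, so $\kappa$ is supported on singular matrices. This proves part 1. Taking the limit in (14) gives
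$$\int q\,d(\rho-\kappa)=\int_{\Sigma\succ0}\Psi\cdot\det(\partial)q\ d\Sigma.\tag{15}$$

*Step 3: cancellation.* Let $\theta$ be the measure in part 3, and put $\xi=U_1^{\mathsf T}\beta U_2^{\mathsf T}$. Then $\langle\beta,Y\rangle=\langle\Sigma^{1/2}\xi,O\rangle$.

The polynomial $X\mapsto\mathbb E_O\langle X,O\rangle^j$ is invariant under left multiplication by orthogonal matrices. By the first fundamental theorem of invariant theory, it equals $q_j(X^{\mathsf T}X)$ for some polynomial $q_j$. The chain rule gives
$$\det(\partial)\big[q_j(\xi^{\mathsf T}\Sigma\xi)\big]=(\det\xi)^2\,\big(\det(\partial)q_j\big)(\xi^{\mathsf T}\Sigma\xi).$$
By (15), every moment $\int\langle\beta,Y\rangle^jd\theta$ is a polynomial in $\beta$ divisible by $(\det\xi)^2$.

If $\operatorname{rank}\beta\le k/2$, then $\operatorname{rank}\xi\le k/2$, so $(\det\xi)^2$ vanishes to order at least $k$ at $\beta$. Since $\theta$ has compact support, the moment series of its Fourier transform may be differentiated term by term. Thus all derivatives of that transform of order less than $k$ vanish at $\beta$. This says exactly that $\theta$ cancels low rank. ∎

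## Appendix D. Reductions from the Core Problem to Learning

**Proof of Theorem 1.** Set $\log\Lambda=B/(20L)$. For large $C_1$, the first condition in (5) holds. We turn the learner into an algorithm for Task B with the same memory and passes, and with advantage greater than $2^{-2d}$. Theorem 12 then gives
$$pS>c_2n^2\log\Lambda=\Omega(d^2B/\log^3N).$$

Start from the scalar $w=1$, and replace $w$ by $(-K^{\mathsf T}w,w)$ at each wrapping. The resulting vector has last coordinate one and satisfies $w^{\mathsf T}M_0=0$. Call the keys *good* if they all have norm at most $1/d$. This fails with probability at most $(L+1)2^{-d^3}$. For good keys, $\|w\|^2\le2$ and $\|M_s\|\le2$.

Let $e$ be the last coordinate vector. For each sample $x$, read a uniform label $y\in\{\pm1\}$ from the random string, using the same label in every pass. Put
$$\tilde x=x+y\,\varepsilon^{L+2}e.$$
If $\|\tilde x\|\le1/\varepsilon$, let $\hat x$ be the entrywise rounding of $2^{B-1}\varepsilon\tilde x$, padded with zeros to dimension $d$. Otherwise let $\hat x=0$. Run the learner on the first $N$ pairs $(\hat x,y)$. Accept if its hypothesis labels the last pair correctly.

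Suppose $s=0$ and the keys are good. Let $\hat w\in\mathcal X$ be the rounding of $2^{B-1}w$, also padded with zeros. Whenever $\|\tilde x\|\le1/\varepsilon$,
$$2^{2-2B}\langle\hat w,\hat x\rangle=y\,\varepsilon^{L+3}+O(\sqrt d\,2^{-B}).$$
Since $\varepsilon^{L+3}\ge2^{-B/2}$, this has sign $y$. So the law of $(\hat x,y)$, conditioned on $\|\tilde x\|\le1/\varepsilon$, is realizable. By Markov's inequality, that condition fails with probability at most $\varepsilon$. The acceptance probability for $s=0$ is therefore at least
$$\tfrac12+2^{-d}-(N+1)\varepsilon-(L+1)2^{-d^3}.$$

Suppose $s=1$. Given the keys and the other coordinates, the last coordinate of $x$ is Gaussian with standard deviation $\varepsilon^{L+1}$. The laws of $\tilde x$ under the two labels are thus within total variation distance $\varepsilon$. Given the keys, the hypothesis is independent of the last pair. So the acceptance probability is at most $\frac12+\varepsilon$.

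Since $\varepsilon\le2^{-5d}$, the advantage exceeds $2^{-2d}$. ∎

**Proof of Corollary 2.** For part 1, take $B=\lceil C_1d\log^3N\rceil$ and encode each coordinate $x_i+2^B$ in binary. This uses $D=d(B+2)$ bits, and other values of $D$ follow by padding. Each member of $\mathcal H_{d,B}$ is an affine halfspace in these bits, and there are at most $2^D$ members. For polynomial $N$, Theorem 1 gives $S=\Omega(d^3)=\tilde\Omega(D^{3/2})$.

For part 2, keep $\log\Lambda=B/(20L)$. Use the last coordinate of a sample as the response and the others as covariates. Pad the covariates to dimension $d$ with standard Gaussians from the random string.

For good keys, the covariates have a covariance factor of the form $U\cdot\operatorname{diag}$, where $\|U-I\|\le1/2$ and the diagonal entries lie in $[\varepsilon^L,1]$. The condition number of the covariance is therefore at most $9\varepsilon^{-2L}\le2^B$. When $s=0$, the response is a linear function of the covariates. Its coefficient vector lies in the unit ball, because $\|w\|^2\le2$.

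Run the regression algorithm on the first $N$ samples. Accept if it predicts the last response to within $\varepsilon^{L+2}$. For $s=0$ this happens with probability at least $0.6$. For $s=1$ the response contains independent Gaussian noise of standard deviation $\varepsilon^{L+1}$, so it happens with probability at most $\varepsilon$. Theorem 12 gives the same memory bound as before. ∎
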